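\documentclass[a4paper]{article}

\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheoremstyle{namedassumption}{\topsep}{\topsep}{\itshape}{}{\bfseries}{}{.5em}{(\thmnote{#3})}
\theoremstyle{namedassumption}
\newtheorem*{namedass}{}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Z{\mathcal{Z}}
\def\Sc{\mathcal{S}}
\def\d{\mathrm{d}}
\def\TV{\mathrm{TV}}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\sig{\mathrm{sig}}
\def\Qb{\overline{Q}}
\DeclareMathOperator*{\argmin}{\arg\!\min}

\title{Retraining on similarity search results in contrastive learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

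\begin{abstract}
A softmax similarity search over $m$ unseen items is a Markov kernel, so it can generate the positive samples for a further round of contrastive learning. We ask whether a search survives being retrained on its own results. With the InfoNCE loss it does not, even with unlimited data and a well-specified model. For $m$ large, we show that the softmax law turns into a sigmoid law with an explicit moving threshold, with an error bound uniform over all generations. When the first generation is trained on top-ranked results, the rank of the item retrieved in generation $t$ is asymptotically uniform on $[0,\sqrt{2t}]$ for $1\ll t\ll m^2$, however large the database. No initial search stays more concentrated than this, up to a constant factor. The worst-case number of generations needed to come within $\epsilon$ of random retrieval is asymptotic to $m^2(1-\epsilon)\log(1/\epsilon)$. For the decoupled contrastive loss with $k$ negative samples, any class of embeddings and a learned temperature, the search collapses if $k>m$, is preserved if $k=m$, and is driven to the lowest permitted temperature if $k<m$. Finally, no non-degenerate differentiable loss with fewer than $m$ negative samples preserves every search.
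\end{abstract}

\section{Introduction}

Contrastive learning with the InfoNCE loss \citep{oord2018} turns a generator of positive samples into a similarity search. \citet{whiteley2026} describes both as Markov kernels on the input space. He shows that the population risk is close to an expected cross-entropy between the learned softmax search over unseen data and an idealised search determined by the generator.

Since the input and the output are objects of the same type, the output can be fed back in. Variants of this occur in practice, when positive samples are mined by nearest-neighbour search \citep{dwibedi2021} or when pairs retrieved by one model are used to train its successor \citep{tran2020}. We study the simplest such loop and ask: \emph{if a similarity search is repeatedly retrained on its own results, does it stay the same? If not, what does it become, how fast, and which loss would prevent the change?} To our knowledge these questions have not been considered before.

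\subsection{Similarity search and finite-sample bias}

Over unrestricted scores, the InfoNCE risk is minimised by the log-density of the positive sample generator, for any number $k$ of negative samples \citep{ma2018,ryu2025}. \citet{li2026} and \citet{whiteley2026} relate contrastive risks to retrieval, and bound by $O(1/k)$ the bias due to finite $k$. Both treat the Decoupled Contrastive Learning (DCL) loss of \citet{yeh2022}, and both keep the generator fixed.

A finite database causes a second bias. Softmax search over $m$ random items is sampling importance resampling, also called soft best-of-$m$ sampling, and under moment conditions its bias is $O(1/m)$ \citep{skare2003,agapiou2017,verdun2025}. These are one-step estimates. They do not describe what happens over $m$ or more generations, and they are uninformative when a few items dominate the softmax. Our results cover both situations.

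\subsection{Retraining on model output}

Generative models can degrade when trained on their own samples \citep{shumailov2024}. That effect is due to sampling and approximation error: a well-specified model fitted by population cross-entropy to its own output does not move, see e.g.\ \citep[Prop.~14]{hardt2026}. The drift found here is present without either error.

The closest work we know is that of \citet{ferbach2024}, extended by \citet{zhao2025} and, with evolving preferences, by \citet{wei2026}. There too, one of finitely many candidates is selected by a softmax. In \citep{ferbach2024} the score is fixed and the candidate distribution is retrained, and the latter concentrates on the maximisers of the score. In a search, the candidate distribution is fixed and the score is retrained. This gives a different recursion, whose solutions spread out.

\subsection{Outline and contributions}

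\begin{itemize}[leftmargin=*]
\item Section \ref{sec:setup} defines the retraining loop.
\item Section \ref{sec:info} analyses the loop for the InfoNCE loss. Proposition \ref{prop:sigmoid} approximates every generation by a sigmoid law, with an error which does not accumulate. Proposition \ref{prop:sqrt} is a square-root law for the loss of concentration, valid without moment conditions. Proposition \ref{prop:hard} shows that this law is sharp, by finding the limiting distribution of the retrieved rank after a top-ranked start. Proposition \ref{prop:worst} gives the exact worst-case forgetting profile.
\item Section \ref{sec:other} asks which losses preserve the search. Proposition \ref{prop:tri} shows that for DCL the outcome is decided by the sign of $k-m$, for any class of embeddings. Proposition \ref{prop:impossible} shows that no other loss can manage with $k<m$.
\item Section \ref{sec:discussion} gives a combined statement and some open questions. Proofs are deferred to the appendix.
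\end{itemize}

\subsection{Notation}

The input space $\Z$ is a measurable space with data distribution $\pi$. The variables $Z,\xi,\xi_1,\xi_2,\ldots$ are i.i.d.\ with law $\pi$, and $m\geq2$ is the database size. We write $\|\nu-\nu'\|_{\TV}=\sup_A|\nu(A)-\nu'(A)|$, $\KL$ for relative entropy, $\sig(y)=1/(1+e^{-y})$, $\vee$ and $\wedge$ for maximum and minimum, and $y_+=y\vee0$.

\section{Contrastive learning from search results}\label{sec:setup}

\subsection{Preliminaries}

A \emph{score} is a measurable function $s:\Z^2\to\R$. An embedding $\phi:\Z\to\mathbb{S}^{d-1}$ and a temperature $\tau>0$ give the score $s^\phi(z,x)=\langle\phi(z),\phi(x)\rangle/\tau$. Following \citet{whiteley2026}, the softmax search for a query $z$ in the database $\xi_1,\ldots,\xi_m$ is the first of the kernels
$$
\widehat{Q}^s_m(z,\cdot)\coloneqq\frac{\sum_{j=1}^m e^{s(z,\xi_j)}\delta_{\xi_j}}{\sum_{j=1}^m e^{s(z,\xi_j)}},\qquad \Qb^s_m(z,\cdot)\coloneqq\E\big[\widehat{Q}^s_m(z,\cdot)\big].
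$$
The second is the law of the item retrieved.

Given a Markov kernel $M$, a training tuple consists of an anchor $Z\sim\pi$, a positive sample $Z^+\sim M(Z,\cdot)$, and independent negative samples $Z_1^-,\ldots,Z_k^-\sim\pi$. The InfoNCE and DCL population risks are
\begin{align*}
R_k(s;M)&\coloneqq\E\log\Big(1+\sum_{j=1}^k e^{s(Z,Z_j^-)-s(Z,Z^+)}\Big),&
\widetilde{R}_k(s;M)&\coloneqq\E\log\Big(\frac1k\sum_{j=1}^k e^{s(Z,Z_j^-)-s(Z,Z^+)}\Big).
\end{align*}
We use DCL only with bounded scores. We allow $k=\infty$ in $\widetilde{R}_k$, replacing the average by an integral with respect to $\pi$. This is also the limit of $R_k-\log k$. Algorithm \ref{alg:loop} defines the loop, and we assume that the minimisers in it exist.

\begin{algorithm}
\caption{Retraining on search results\label{alg:loop}}
\begin{algorithmic}
\STATE {\bf inputs}: initial score $s_0$; class of scores $\Sc$; database size $m$; risk $\mathcal{R}\in\{R_k,\widetilde{R}_k\}$.
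\FOR{$t=1,2,\ldots$}
\STATE -- take the current search as positive sample generator: $M_t=\Qb_m^{s_{t-1}}$
\STATE -- retrain: $s_t\in\argmin_{s\in\Sc}\mathcal{R}(s;M_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

A useful example is the \emph{class model}. Here $\pi$ is uniform on $\Z=\{1,\ldots,N\}$ and, with $e_z$ the standard basis of $\R^N$,
\begin{equation}\label{eq:class}
\phi_\theta(z)\coloneqq(\sqrt{\theta}\,e_z,\sqrt{1-\theta}),\qquad\theta\in[0,1].
\end{equation}
The embedding $\phi_0$ is constant, and $\phi_1$ makes the classes orthogonal.

\subsection{Discussion of the setup}

\begin{itemize}[leftmargin=*]
\item Only the query and the retrieved item are passed to the learner, and negative samples are drawn afresh. It makes no difference whether queries share a database, provided the risk is averaged over it.
\item We minimise population risk and add no new genuine pairs. This isolates the drift caused by the loop itself.
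\item Section \ref{sec:info} assumes a well-specified model. Section \ref{sec:other} does not.
\item In section \ref{sec:info} the exact scores $s_t$ all rank items in the same order. What changes is the law of the retrieved item, and hence the information in the training pairs. Once $M_t(z,\cdot)$ is within $o(1/n)$ of $\pi$ in total variation, uniformly in $z$, no method can distinguish $n$ such pairs from pairs of unrelated items.
\end{itemize}

\section{Retraining with the InfoNCE loss}\label{sec:info}

\subsection{Basics of the recursion}

The following assumption is in force throughout this section.
\begin{namedass}[A]
The risk is $R_k$ for some $k\geq1$, and for each $t\geq1$ the class $\Sc$ contains a score of the form $\log\frac{\d M_t(z,\cdot)}{\d\pi}(x)+c(z)$.
\end{namedass}
For a generator with a positive density, the scores of this form are exactly the unrestricted minimisers of $R_k$, up to null sets \citep[Thm.~2]{ryu2025}. So under (A), $M_{t+1}$ is the expectation of the idealised search which \citet{whiteley2026} associates with $M_t$, whatever the value of $k$.

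Fix a query $z$ outside the exceptional null set and drop it from the notation. Let $w_t=\d M_t/\d\pi$ for $t\geq1$. Assume $e^{s_0}$ is integrable, let $w_0=e^{s_0}/\int e^{s_0}\d\pi$, and let $M_0$ have density $w_0$. By exchangeability of the database,
\begin{equation}\label{eq:rec}
w_{t+1}(x)=m\,\E\left[\frac{w_t(x)}{w_t(x)+\sum_{j=1}^{m-1}w_t(\xi_j)}\right].
\end{equation}
This map preserves the order of any two weights and moves their ratio towards $1$. In particular (A) holds in the class model. We measure concentration by $\rho_t\coloneqq\int w_t^2\,\d\pi$.

\begin{lem}\label{lem:basic}
For any convex $g:(0,\infty)\to[0,\infty)$, the integral $\int g(w_t)\,\d\pi$ is non-increasing in $t$. Moreover,
\begin{equation}\label{eq:jensen}
\frac{1}{w_{t+1}}-1\leq\Big(1-\frac1m\Big)\Big(\frac1{w_t}-1\Big).
\end{equation}
\end{lem}
If $s_0=s^\phi$ then $w_0\geq e^{-2/\tau}$. Since $(1-w)_+\leq(1/w-1)_+$, we obtain
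\begin{equation}\label{eq:forget}
\|M_t-\pi\|_{\TV}\leq e^{2/\tau-t/m}.
\end{equation}
So the search eventually ignores the query. The rest of this section describes how it gets there.

\subsection{From softmax to sigmoid}

For a threshold $b\in\R$, define
$$
g_b(x)\coloneqq\frac{\sig(s_0(x)-b)}{\int\sig(s_0-b)\,\d\pi},\qquad \Theta(b)\coloneqq m\int\log\big(1+e^{s_0-b}\big)\,\d\pi.
$$
As $b$ decreases from $+\infty$ to $-\infty$, the density $g_b$ moves from the softmax density $w_0$ to the constant $1$. Densities of this form are used by design in variational rejection sampling \citep{grover2018}. Here they arise from the loop.

\begin{prop}\label{prop:sigmoid}
Suppose $\eta\coloneqq\E\big[\big(\frac1m\sum_{j=1}^{m-1}w_0(\xi_j)\big)^{-2}\big]-1$ is finite. Then for every $t\geq1$ there is $b_t\in\R$ such that
$$
\frac{1}{1+\eta}\leq\frac{w_t(x)}{g_{b_t}(x)}\leq1+\eta\quad\text{for all }x,\qquad\text{and}\qquad t\leq\Theta(b_t)\leq(1+\eta)^{3/2}\,t.
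$$
If $s_0=s^\phi$, then
\begin{equation}\label{eq:eta}
\eta\leq\bar\eta\coloneqq\frac{26\rho_0}{m}+4\exp\Big(\frac4\tau-\frac{m}{32\rho_0}\Big).
\end{equation}
\end{prop}

We make three observations.
\begin{itemize}[leftmargin=*]
\item The error does not depend on $t$. It is small once $m\gg\rho_0(1+1/\tau)$.
\item Retraining does not act like a rise in temperature. Items scoring well above $b_t$ become almost equally likely, while items well below $b_t$ keep their original relative odds. Distinctions among the \emph{best} matches are lost first.
\item The threshold obeys a simple rule. The expected total softplus excess of the database scores over $b_t$ is approximately the number of generations.
\end{itemize}

\subsection{A square-root law}

At low temperature a few items can dominate the softmax, and then $\eta$ is not small. The extreme case $\tau\to0$ is the following variant, in which the first training set consists of top-ranked results.
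\begin{namedass}[B]
The distribution function $F_0$ of $s_0(\xi)$ is continuous, and $M_1$ is replaced by the law of the highest-scoring of $\xi_1,\ldots,\xi_m$. Thus $w_1=mU^{m-1}$ with $U\coloneqq F_0(s_0)$, and \eqref{eq:rec} holds for $t\geq1$.
\end{namedass}

\begin{prop}\label{prop:sqrt}
For any initial score, with or without $\mathrm{(B)}$, and any $m\geq2$ and $t\geq1$,
$$
\rho_t\leq266\vee\frac{135\,m}{\sqrt t}.
$$
\end{prop}
The quantity $m/\rho_t$ is the effective number of database items among which the search chooses. It is therefore at least of order $\sqrt t\wedge m$. Also, since $\KL(M_t\|\pi)\leq\log\rho_t$, a training pair carries at most $\log m-\frac12\log t+O(1)$ nats of mutual information for $t\leq m^2$. The next result shows that the order in proposition \ref{prop:sqrt} is attained, and identifies the whole distribution.

\begin{prop}\label{prop:hard}
Assume $\mathrm{(B)}$, and let $p\in(0,1)$ solve $-\log(1-p)-p=t/m^2$. Then as $m\wedge t\to\infty$,
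$$
\big\|M_t-\pi(\,\cdot\mid U>1-p)\big\|_{\TV}\to0.
$$
If also $t/m^2\to0$, then the rank within its database of the item retrieved in generation $t$, divided by $\sqrt{2t}$, converges in distribution to the uniform law on $[0,1]$.
\end{prop}
Thus a search which returned the best item comes to return a uniform choice among the best $\sqrt{2t}$ items. Although the drift is caused by the finiteness of the database, enlarging the database does not slow it when it is measured in ranks.

\subsection{The worst-case forgetting time}

The bound \eqref{eq:forget} becomes vacuous as $\tau\to0$. Nevertheless, no choice of initial score can postpone forgetting beyond order $m^2$ generations. Let $d_m(t)$ be the supremum of $\|M_t-\pi\|_{\TV}$ under \eqref{eq:rec}, over all $(\Z,\pi)$ and all positive densities $w_0$.

\begin{prop}\label{prop:worst}
If $m\to\infty$ and $t/m^2\to\alpha\in(0,\infty)$, then $d_m(t)\to\epsilon$, where $\epsilon\in(0,1)$ is the unique solution of
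$$
(1-\epsilon)\log(1/\epsilon)=\alpha.
$$
The bound $\limsup\|M_t-\pi\|_{\TV}\leq\epsilon$ also holds under $\mathrm{(B)}$.
\end{prop}
The supremum is asymptotically attained by a score with two values, which almost excludes a fraction of the data close to $\epsilon$ and is indifferent among the rest.

\section{Losses which preserve the search}\label{sec:other}

\subsection{A trichotomy for the DCL loss}

For bounded scores $s,s'$ and $1\leq n\leq\infty$, define
$$
A_n(s)\coloneqq\E\log\Big(\frac1n\sum_{j=1}^n e^{s(Z,\xi_j)}\Big),\qquad D(s,s')\coloneqq\E\,\KL\big(\widehat{Q}_m^s(Z,\cdot)\,\|\,\widehat{Q}_m^{s'}(Z,\cdot)\big),
$$
and let $F\coloneqq A_k-A_m$. The difference $A_\infty-A_n$ is the bias of the DCL risk with $n$ negative samples, studied in \citep[Sec.~3.4]{whiteley2026}. So $F$ is the bias at size $m$ minus the bias at size $k$.

\begin{lem}\label{lem:prox}
For bounded scores $s,s'$ and $1\leq k\leq\infty$,
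$$
\widetilde{R}_k(s';\Qb_m^s)-\widetilde{R}_k(s;\Qb_m^s)=F(s')-F(s)+D(s,s').
$$
\end{lem}
The calculation is close to one in the proof of \citep[Prop.~2]{whiteley2026}. It shows that retraining with DCL is the concave-convex procedure \citep{yuille2003} for minimising $F$. In particular, for any class $\Sc$ containing $s_0$,
\begin{equation}\label{eq:descent}
F(s_{t+1})+D(s_t,s_{t+1})\leq F(s_t).
\end{equation}

To identify the long-run behaviour we let the temperature be learned subject to a lower limit, as in \citep{radford2021}.
\begin{namedass}[C]
The risk is $\widetilde{R}_k$ with $1\leq k\leq\infty$, and $s_0\in\Sc=\{\theta s^\phi:\phi\in\Phi,\ \theta\in[0,1]\}$, where $\Phi$ is any set of embeddings.
\end{namedass}
Let $v(s)\coloneqq\int\Var[s(z,\xi)]\,\pi(\d z)$. This vanishes exactly when the search is almost surely a uniform choice from the database.

\begin{prop}\label{prop:tri}
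Assume $\mathrm{(C)}$, write $s_t=\theta_ts^{\phi_t}$, and let $K=e^{2/\tau}$ and $\delta=|1/m-1/k|$.
\begin{enumerate}[label=(\roman*)]
\item If $k>m$, then $v(s_t)\leq4K^5\big(1-\delta/(16K^8)\big)^t\,v(s_0)$ for all $t$.
\item If $k=m$, then $\widehat{Q}_m^{s_t}(Z,\cdot)=\widehat{Q}_m^{s_0}(Z,\cdot)$ almost surely, for all $t$.
\item If $k<m$ and $v(s_0)>0$, then $v(s_t)\geq v(s_0)/(4K^5)$ for all $t$, and $\theta_t=1$ for all but finitely many $t$.
\end{enumerate}
\end{prop}
Part (i) includes the $k\to\infty$ limit of InfoNCE, so in that limit collapse does not depend on assumption (A). In this loop more negative samples can be harmful: the bias due to finite $k$ is what cancels the bias due to finite $m$. We have not optimised the powers of $K$.

\subsection{Fewer than $m$ negative samples cannot suffice}

Taking $k=m$ is expensive for a large database. One might hope that a loss tailored to $m$ could preserve the search with small $k$. Indeed for an infinite database, InfoNCE does so with $k=1$. For every finite $m$ this is impossible, already in the class model \eqref{eq:class}. We allow the loss to be any differentiable function $\ell$ of the Gram matrix of the $k+2$ embedded members of a tuple. It may depend on $m$ and $\tau$, but not on the data distribution. Write $R_\ell(\phi;M)$ for its expectation.

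\begin{prop}\label{prop:impossible}
Let $k<m$. Suppose that for every $N\in\{2,\ldots,2m+1\}$ and $\theta\in(0,1)$, with $s=s^{\phi_\theta}$, the function $\theta'\mapsto R_\ell(\phi_{\theta'};\Qb_m^{s})$ is stationary at $\theta'=\theta$. Then for every $N\geq2$ and every kernel $M$, the risk $R_\ell(\phi_{\theta'};M)$ does not depend on $\theta'\in[0,1]$.
\end{prop}
So a loss with $k<m$ either moves some search, or cannot tell orthogonal classes from a constant embedding. Together with proposition \ref{prop:tri}(ii), this shows that the least number of negative samples with which search over $m$ items can be preserved is exactly $m$.

\section{Discussion}\label{sec:discussion}

\paragraph{A combined statement.} Proposition \ref{prop:sigmoid}, the bound \eqref{eq:forget} and proposition \ref{prop:tri}(ii) give the following comparison of the two losses.

\begin{thm}
Start algorithm \ref{alg:loop} from $s_0=s^\phi$. For $\pi$-almost every query and every $t\geq1$:
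\begin{enumerate}[label=(\roman*)]
\item Under $\mathrm{(A)}$, for any $k$, the density of $M_t$ is within a factor $1+\bar\eta$ of a sigmoid density $g_{b}$ with $t\leq\Theta(b)\leq(1+\bar\eta)^{3/2}t$, and $\|M_t-\pi\|_{\TV}\leq e^{2/\tau-t/m}$.
\item Under $\mathrm{(C)}$ with $k=m$, $M_t=M_1$.
\end{enumerate}
\end{thm}

\paragraph{Finite training sets.} Suppose each $s_t$ minimises the population risk only to within $\varepsilon$, as a generalisation bound would guarantee. For $k>m$, the proof of proposition \ref{prop:tri}(i) then gives $F(s_{t+1})\leq(1-\delta/(16K^8))F(s_t)+\varepsilon$, so collapse persists up to an error proportional to $\varepsilon$. We have not analysed how sampling errors accumulate when $k=m$.

\paragraph{Misspecified InfoNCE and fresh data.} For finite $k$, the InfoNCE risk does not separate into a positive and a negative term, so lemma \ref{lem:prox} has no direct analogue. Its behaviour without (A) remains open, as does the effect of mixing genuine pairs into each generation.

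\appendix

\section{Proofs and supporting results for section \ref{sec:info}}

Throughout this appendix let
$$
q_t\coloneqq\frac{w_t}{m},\qquad \varrho_t\coloneqq\frac{\rho_t}{m},\qquad \mu\coloneqq1-\frac1m,\qquad S_t\coloneqq\sum_{j=1}^{m-1}q_t(\xi_j),\qquad f_t(y)\coloneqq\E\Big[\frac{y}{y+S_t}\Big].
$$
Then $q_{t+1}=f_t(q_t)$, $\E S_t=\mu$ and $\Var\,S_t=\mu(\varrho_t-1/m)$. We always have $\varrho_t\geq1/m$. For $t\geq1$ we have $q_t\leq1$, and hence $\varrho_t\leq1$.

We use the following inequality of \citet{maurer2003}: for independent non-negative $Y_j$ with finite second moments, and $u>0$,
\begin{equation}\label{eq:maurer}
\mathbb{P}\Big(\sum_jY_j\leq\sum_j\E Y_j-u\Big)\leq\exp\Big(-\frac{u^2}{2\sum_j\E Y_j^2}\Big).
\end{equation}

\begin{proof}[Proof of lemma \ref{lem:basic}]
By rescaling $g$ we may work with $q_t$. The function $f_t$ is increasing, and $f_t(y)/y$ is continuous and decreasing. Since $q_t$ and $f_t(q_t)$ have the same integral, there is $y_*>0$ with $f_t(y_*)=y_*$. Both $y-f_t(y)$ and $f_t(y)-y_*$ have the sign of $y-y_*$. Writing $g'$ for the right derivative,
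$$
g(y)-g(f_t(y))\geq g'(f_t(y))\,(y-f_t(y))\geq g'(y_*)\,(y-f_t(y)).
$$
Put $y=q_t$ and integrate. The right side has integral zero, which proves the first claim. Jensen's inequality gives $f_t(y)\geq y/(y+\mu)$, which rearranges to \eqref{eq:jensen}.
\end{proof}

\subsection{Supporting results and proof of proposition \ref{prop:sigmoid}}

We bound $f_t$ between linear fractional maps, which compose explicitly. This device comes from the theory of branching processes in varying environments \citep{agresti1975,kersting2020}.

\begin{lem}\label{lem:frac}
Let $S>0$ satisfy $\E S^{-2}<\infty$, and put $\gamma=\E S^{-1}$ and $\kappa=\E S^{-2}/\gamma^2$. For all $y>0$,
$$
\frac{\gamma y}{1+\kappa\gamma y}\leq\E\Big[\frac{y}{y+S}\Big]\leq\frac{\gamma y}{1+\gamma y}.
$$
\end{lem}
\begin{proof}
With $Y=1/S$ the middle term is $\E[yY/(1+yY)]$. The upper bound is Jensen's inequality. The lower bound follows from $(\E Y)^2\leq\E[Y/(1+yY)]\,\E[Y(1+yY)]$.
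\end{proof}

\begin{lem}\label{lem:compose}
Let $t_0<t$, $\kappa\geq1$, $\varepsilon\geq0$ and $\gamma_i>0$. Suppose that on a measurable set $G$,
$$
\frac{\gamma_iq_i}{1+\kappa\gamma_iq_i}\leq q_{i+1}\leq(1+\varepsilon)\frac{\gamma_iq_i}{1+\gamma_iq_i},\qquad t_0\leq i<t.
$$
Put $L=(1+\varepsilon)^{t-t_0}$. Then there are $\Lambda,\sigma>0$ such that
\begin{equation}\label{eq:shape}
\frac1\kappa\,\frac{\Lambda q_{t_0}}{1+\sigma q_{t_0}}\leq q_t\leq L\,\frac{\Lambda q_{t_0}}{1+\sigma q_{t_0}}\quad\text{on }G,
\end{equation}
and
\begin{equation}\label{eq:clock}
\frac1L\sum_{i=t_0+1}^{t}M_i(G)\leq m\int_G\log(1+\sigma q_{t_0})\,\d\pi\leq\kappa\sum_{i=t_0}^{t-1}\gamma_i.
\end{equation}
\end{lem}
\begin{proof}
Set $\Lambda_{t_0}=1$, $\sigma_{t_0}=0$, $\Lambda_{i+1}=\gamma_i\Lambda_i$ and $\sigma_{i+1}=\sigma_i+\Lambda_{i+1}$. In terms of $y_i=\Lambda_i/q_i$, the hypothesis reads
$$
(1+\varepsilon)^{-1}(y_i+\Lambda_{i+1})\leq y_{i+1}\leq y_i+\kappa\Lambda_{i+1}.
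$$
By induction, $L^{-1}(1/q_{t_0}+\sigma_i)\leq y_i\leq\kappa(1/q_{t_0}+\sigma_i)$ for $t_0\leq i\leq t$. This is \eqref{eq:shape} for $q_i$, with constants $\Lambda_i,\sigma_i$.

Let $H(\sigma)=m\int_G\log(1+\sigma q_{t_0})\,\d\pi$. Integrating the bounds on $q_i$ over $G$ gives $M_i(G)/L\leq\Lambda_iH'(\sigma_i)\leq\kappa$. By concavity of $H$,
$$
\Lambda_{i+1}H'(\sigma_{i+1})\leq H(\sigma_{i+1})-H(\sigma_i)\leq\gamma_i\Lambda_iH'(\sigma_i).
$$
Summing over $i$ proves \eqref{eq:clock} with $\sigma=\sigma_t$.
\end{proof}

\begin{lem}\label{lem:trunc}
Let $\widetilde{S}_t=S_t\vee\frac14$. Then
$$
\E(\widetilde{S}_t-1)^2\leq\varrho_t,\qquad\E\widetilde{S}_t^{-2}\leq1+26\varrho_t,\qquad\mathbb{P}(S_t<\tfrac14)\leq e^{-1/(32\varrho_t)}.
$$
\end{lem}
\begin{proof}
We have $\E(\widetilde{S}_t-1)^2\leq\E(S_t-1)^2=\mu(\varrho_t-1/m)+1/m^2\leq\varrho_t$, and $\E(1-\widetilde{S}_t)\leq1/m\leq\varrho_t$. For $y\geq1/4$,
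$$
y^{-2}=1+2(1-y)+(1-y)^2\,\frac{1+2y}{y^2}\leq1+2(1-y)+24(1-y)^2,
$$
which gives the second claim. The third is \eqref{eq:maurer} with $u=1/4$, since $\mu\geq1/2$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:sigmoid}]
Applying lemma \ref{lem:basic} to one summand of $S_i$ at a time shows that $\E S_i^{-2}\leq\E S_0^{-2}=1+\eta$ for all $i$. Hence $\gamma_i\coloneqq\E S_i^{-1}$ satisfies $1\leq\gamma_i\leq(1+\eta)^{1/2}$. By lemma \ref{lem:frac}, we may apply lemma \ref{lem:compose} with $t_0=0$, $G=\Z$, $\varepsilon=0$ and $\kappa=1+\eta$.

Define $b_t$ by $\sigma q_0=e^{s_0-b_t}$. Then \eqref{eq:clock} is the claim about $\Theta(b_t)$. By \eqref{eq:shape}, $c/\kappa\leq w_t/g_{b_t}\leq c$ for some constant $c$. Both densities integrate to one, so $1\leq c\leq\kappa$, which gives the bounds on $w_t/g_{b_t}$.

If $s_0=s^\phi$ then $S_0\geq e^{-2/\tau}/2$. So $\E S_0^{-2}\leq\E\widetilde{S}_0^{-2}+4e^{4/\tau}\mathbb{P}(S_0<1/4)$, and \eqref{eq:eta} follows from lemma \ref{lem:trunc}.
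\end{proof}

\subsection{Proofs of propositions \ref{prop:sqrt} and \ref{prop:worst}}

\begin{proof}[Proof of proposition \ref{prop:sqrt}]
Put $\varrho=\varrho_t\leq1$. We may assume $t\geq2$ and $\varrho\geq266/m$. We first show that small weights have grown geometrically up to time $t$.

Fix $1\leq i<t$ and let $S=(S_i+\mu)/2\geq1/4$. By convexity of $u\mapsto y/(y+u)$, we have $f_i(y)\geq\E[y/(y+S)]$. By lemma \ref{lem:basic}, $\varrho_i\geq\varrho$, so
$$
V\coloneqq\Var\,S=\mu(\varrho_i-1/m)/4\geq\varrho/16.
$$
The variable $S-\mu$ is a sum of independent centred terms, each at most $1/2$. So $\E(S-\mu)^3\leq V/2$, and $\E[S(S-\mu)^2]\leq2V$. Using the identity $\frac1S=\frac1\mu-\frac{S-\mu}{\mu^2}+\frac{(S-\mu)^2}{\mu^2S}$ and then Cauchy--Schwarz,
$$
\E S^{-1}\geq1+\E\frac{(S-\mu)^2}{S}\geq1+\frac{V^2}{\E[S(S-\mu)^2]}\geq1+\frac{\varrho}{32}\eqqcolon\gamma.
$$
Also $\E S^{-2}\leq4\,\E S^{-1}\leq4(\E S^{-1})^2$. Lemma \ref{lem:frac} therefore gives $1/q_{i+1}\leq4+1/(\gamma q_i)$. Iterating, with $\Lambda=\gamma^{t-1}$,
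$$
\frac1{q_t}\leq\frac{4\gamma}{\gamma-1}+\frac1{\Lambda q_1}\leq\frac{132}{\varrho}+\frac1{\Lambda q_1},\qquad\text{so}\qquad q_t\geq\frac{\varrho\wedge\Lambda q_1}{133}.
$$

Let $B=\{\Lambda q_1\geq\varrho\}$. Since $m\int q_t\,\d\pi=1$, we have $\pi(B)\leq133/(m\varrho)\leq1/2$ and $\Lambda M_1(B^c)\leq133$. Any search returns an item of $B^c$ when the whole database lies in $B^c$. Hence
$$
M_1(B^c)\geq(1-\pi(B))^m\geq e^{-2m\pi(B)}\geq e^{-266/\varrho}.
$$
It follows that $(t-1)\varrho/33\leq\log\Lambda\leq\log133+266/\varrho\leq271/\varrho$. Since $t-1\geq t/2$, this gives $\varrho\leq135/\sqrt t$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:worst}]
The function $u\mapsto(1-u)\log(1/u)$ decreases strictly from $\infty$ to $0$ on $(0,1)$, so $\epsilon$ is well defined. The law of $w_t(\xi)$ depends only on that of $w_0(\xi)$. We may therefore take $\pi$ uniform on $(0,1)$ and $w_0$ non-decreasing, and then every $w_t$ is non-decreasing.

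\emph{Upper bound.} Restricting \eqref{eq:rec} to the event that all $\xi_j\leq u$ gives $w_1(u)\geq u^{m-1}$. This also holds under (B). Fix $u\in(\epsilon,1)$. Choose $\zeta\in(0,1)$ so small that $\beta\coloneqq(1-\zeta)^2/(1-u)-2\zeta$ satisfies $\log(1/u)<\alpha\beta$.

Suppose $w_i(u)\leq\zeta$. Let $\bar w$ be obtained by averaging $w_i$ over each of $(0,u]$ and $(u,1)$. It has mean one and is bounded by a constant depending only on $u$. Since $M_i((u,1))\geq1-\zeta$, we have $\bar\rho\coloneqq\int\bar w^2\,\d\pi\geq(1-\zeta)^2/(1-u)$. Put
$$
Y=1-\frac1m\Big(\zeta+\sum_{j=1}^{m-1}\bar w(\xi_j)\Big).
$$
By the conditional Jensen inequality, and since $1/(1-y)\geq1+y+y^2+y^3$ for $y<1$,
$$
\frac{w_{i+1}(u)}{w_i(u)}=\E\frac{1}{q_i(u)+S_i}\geq\E\frac1{1-Y}\geq1+\frac{1-\zeta}{m}+\frac{\bar\rho-1}{m}-O(m^{-2})\geq1+\frac\beta m
$$
for large $m$. The implied constant depends only on $u$.

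Hence $w_i(u)>\zeta$ for some $i\leq(1+o(1))\,m^2\log(1/u)/\beta$. For this $i$, the remaining time $t-i$ is of order $m^2$, so \eqref{eq:jensen} gives $1/w_t(u)-1\leq\mu^{t-i}/\zeta\to0$. By monotonicity of $w_t$,
$$
\|M_t-\pi\|_{\TV}=\int(1-w_t)_+\,\d\pi\leq u+o(1),
$$
uniformly in $w_0$. Now let $u\downarrow\epsilon$.

\emph{Lower bound.} Fix $u\in(0,\epsilon)$ and put $p=1-u$, so that $\alpha<p\log(1/u)$. Let $w_0$ be constant on each of $(0,u]$ and $(u,1)$. The same then holds for every $w_i$. Put $a_i=M_i((0,u])$. As the value of $w_0$ on $(0,u]$ tends to zero, $a_1\to u^m$, so we can arrange $a_1\leq2u^m$. With $N\sim\mathrm{Bin}(m,p)$ the number of database items in $(u,1)$,
$$
a_{i+1}\leq u^m+\frac{a_i/u}{(1-a_i)/p}\,\E\Big[\frac{m-N}{N};\,N\geq1\Big].
$$
For $N\geq1$,
$$
\frac1N\leq\frac1{N+1}+\frac1{(N+1)(N+2)}+\frac{8}{(N+1)(N+2)(N+3)},
$$
and the binomial theorem gives $\E\prod_{j=1}^l(N+j)^{-1}\leq p^{-l}\prod_{j=1}^l(m+j)^{-1}$. Therefore
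$$
\E\Big[\frac{m-N}{N};\,N\geq1\Big]\leq\frac up\Big(1+\frac1{mp}+O(m^{-2})\Big).
$$
So whenever $a_i\leq m^{-2}$ we have $a_{i+1}\leq u^m+\gamma a_i$, where $\gamma=1+1/(mp)+C/m^2$ and $C>0$ depends only on $u$. Now
$$
(t+1)\,u^m\gamma^t=\exp\big(-m[\log(1/u)-\alpha/p]+o(m)\big)\leq m^{-2}
$$
for large $m$. By induction, $a_i\leq(i+1)u^m\gamma^i\leq m^{-2}$ for all $1\leq i\leq t$. Thus $d_m(t)\geq u-m^{-2}$, and we let $u\uparrow\epsilon$.
\end{proof}

\subsection{Proof of proposition \ref{prop:hard}}

Under (B) the expectation $\E S_1^{-1}$ is infinite, so proposition \ref{prop:sigmoid} does not apply. We must control the rare databases which contain no good match.

\begin{proof}[Proof of proposition \ref{prop:hard}]
By passing to subsequences, we may assume that either $t/m^2\to\infty$ or $t\leq C_0m^2$ for a constant $C_0$. In the first case $p\to1$. Also $\|M_t-\pi\|_{\TV}\to0$ by proposition \ref{prop:worst}, because this distance is non-increasing in $t$ by lemma \ref{lem:basic}. So the claim holds.

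Assume from now on that $t\leq C_0m^2$ and $m\geq4$. Constants $c,C>0$ may depend on $C_0$. By proposition \ref{prop:sqrt},
\begin{equation}\label{eq:apriori}
\varrho_i\leq C/\sqrt i,\qquad1\leq i\leq t.
\end{equation}

\emph{Step 1: a crude bound.} Use $x=-(m-1)\log U\in[0,\infty)$ as the coordinate. Then $q_1(x)=e^{-x}$, and $m\pi$ becomes
$$
\lambda(\d x)=\frac{m}{m-1}e^{-x/(m-1)}\d x\leq2\,\d x.
$$
Each $q_i$ is decreasing in $x$. The function $h_i(x)\coloneqq e^xq_i(x)$ satisfies $h_1=1$ and
$$
h_{i+1}(x)=h_i(x)\,\E[(q_i(x)+S_i)^{-1}],
$$
so it is non-decreasing in $x$.

Let $Y$ be the least coordinate of $\xi_1,\ldots,\xi_{m-1}$. It is standard exponential, so $\E e^{x\wedge Y}=1+x$. Moreover
\begin{equation}\label{eq:best}
q_i(x)+S_i\geq q_i(x\wedge Y)=h_i(x\wedge Y)\,e^{-(x\wedge Y)}.
\end{equation}
By \eqref{eq:jensen}, $1/q_{i+1}\leq1+1/q_i$, so $h_i(0)=q_i(0)\geq1/i$. Then \eqref{eq:best} gives $h_{i+1}(x)\leq i(1+x)h_i(x)$. Therefore
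\begin{equation}\label{eq:crude}
1/i\leq h_i(x)\leq\big(i(1+x)\big)^i.
\end{equation}

\emph{Step 2: rare databases.} Fix $i\leq t$. Let $x_0$ be the median of $M_i$, and put $y=q_i(x_0)$ and $h=h_i(x_0)$. Splitting according to whether $x\wedge Y\leq x_0$, \eqref{eq:best} gives
\begin{equation}\label{eq:split}
\E\Big[\frac{1}{q_i(x)+S_i};\,S_i<\tfrac14\Big]\leq\frac{\mathbb{P}(S_i<1/4)}{y}+\frac{1+x}{h}.
\end{equation}

For the first term, keep only the summands of $S_i$ with coordinate at least $x_0$. Their means add up to $\mu/2\geq3/8$, and their second moments add up to at most $y/2$. By \eqref{eq:maurer}, $\mathbb{P}(S_i<1/4)\leq e^{-1/(64y)}$. Since $\varrho_i=\int q_i^2\,\d\lambda\geq y/2$, the first term is at most $Ce^{-c/\varrho_i}$.

For the second term, note that $q_i(x)\leq he^{-x}$ on $[0,x_0]$. This implies $h\geq1/4$, so $a\coloneqq\log(8h)>0$. It also implies $M_i([0,x_0]\setminus[0,a])\leq2he^{-a}=1/4$. Hence $M_i([0,a])\geq1/4$, and Cauchy--Schwarz gives $1/16\leq2a\varrho_i$. That is, $h\geq\frac18e^{1/(32\varrho_i)}$.

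Combining these bounds with \eqref{eq:split} and \eqref{eq:apriori},
\begin{equation}\label{eq:rare}
\E\Big[\frac{1}{q_i(x)+S_i};\,S_i<\tfrac14\Big]\leq C(1+x)e^{-c\sqrt i}.
\end{equation}

\emph{Step 3: composition.} Let $t_0=\lceil\log^3t\rceil$ and $G=[0,t^2]$. By \eqref{eq:crude},
$$
\max_{1\leq i\leq t}M_i(G^c)\leq2\int_{t^2}^\infty(t(1+x))^te^{-x}\,\d x\to0.
$$
For $t_0\leq i<t$ put $\gamma_i=\E\widetilde{S}_i^{-1}$, and let $\kappa$ be the maximum of $\E\widetilde{S}_i^{-2}/\gamma_i^2$ over these $i$. By lemma \ref{lem:trunc},
$$
(1+\sqrt{\varrho_i})^{-2}\leq\gamma_i^2\leq\E\widetilde{S}_i^{-2}\leq1+26\varrho_i.
$$
So by \eqref{eq:apriori}, $\gamma_i\to1$ uniformly in $i$, and $\kappa\to1$.

The difference $q_{i+1}(x)-\E[q_i(x)/(q_i(x)+\widetilde{S}_i)]$ is non-negative, and at most $q_i(x)$ times the left side of \eqref{eq:rare}. For $x\in G$ and $i\geq t_0$ that left side is smaller than any fixed power of $1/t$. Since $q_i\leq1$, lemma \ref{lem:frac} shows that the hypothesis of lemma \ref{lem:compose} holds with $\varepsilon=t^{-2}$ for large $t$. Thus there are $\Lambda',\sigma>0$ such that, uniformly on $G$,
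\begin{equation}\label{eq:hardshape}
q_t=(1+o(1))\,\Lambda'\,\frac{\sigma q_{t_0}}{1+\sigma q_{t_0}},\qquad\text{and}\qquad\int_G\log(1+\sigma q_{t_0})\,\d\lambda=(1+o(1))\,t.
\end{equation}

\emph{Step 4: locating the threshold.} Put $r=\log\sigma$ and $\Delta=C\log^4t$. By \eqref{eq:crude},
\begin{equation}\label{eq:window}
e^{r-\Delta-x}\leq\sigma q_{t_0}(x)\leq e^{r+\Delta-x},\qquad x\in G.
\end{equation}
Let $J(a)=\int(a-x)_+\,\lambda(\d x)$. It is convex and non-decreasing, $J(0)=0$, and for $a\geq0$,
$$
J(a)=m(m-1)\Big(\frac{a}{m-1}-1+e^{-a/(m-1)}\Big).
$$
Let $r_*=-(m-1)\log(1-p)$. Then $\{x<r_*\}=\{U>1-p\}$ and $J(r_*)=\mu t$. Since $t\leq C_0m^2$, both $r_*$ and $\lambda([0,r_*])=mp$ are of order $\sqrt t$.

From $y_+\leq\log(1+e^y)\leq y_++e^{-|y|}$, together with \eqref{eq:hardshape} and \eqref{eq:window},
$$
J\big((r-\Delta)\wedge t^2\big)\leq(1+o(1))\,t\leq J(r+\Delta)+4.
$$
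By convexity, $J(ar_*)\geq a\mu t$ for $a\geq1$ and $J(ar_*)\leq a\mu t$ for $0\leq a\leq1$. Hence $r=(1+o(1))r_*$. Using \eqref{eq:window} again,
$$
\int_G\Big|\frac{\sigma q_{t_0}}{1+\sigma q_{t_0}}-\mathbf{1}_{[0,r_*]}\Big|\,\d\lambda\leq C(|r-r_*|+\Delta)=o(mp).
$$
Together with \eqref{eq:hardshape} and $M_t(G)\to1$, this gives $\Lambda'mp\to1$ and proves convergence in total variation.

\emph{Step 5: ranks.} If $t/m^2\to0$ then $mp\sim\sqrt{2t}\to\infty$. By Chebyshev's inequality and monotonicity in $a$,
$$
\sup_{a\in[0,1]}\Big|\frac{\#\{j\leq m:1-U(\xi_j)\leq ap\}}{mp}-a\Big|\to0
$$
in probability. For the retrieved item, $(1-U)/p$ converges in total variation to the uniform law on $[0,1]$. Its rank is the count above evaluated at $a=(1-U)/p$, so the last claim follows.
\end{proof}

\section{Proofs and supporting results for section \ref{sec:other}}

Write $M[s]\coloneqq\iint s(z,x)\,M(z,\d x)\,\pi(\d z)$, so that $\widetilde{R}_k(s;M)=A_k(s)-M[s]$.

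\begin{proof}[Proof of lemma \ref{lem:prox}]
Writing out the relative entropy between the two softmax distributions and taking expectations gives
$$
D(s,s')=\Qb_m^s[s-s']+A_m(s')-A_m(s).
$$
Adding $F(s')-F(s)$ gives $\Qb_m^s[s-s']+A_k(s')-A_k(s)$, which is the difference of risks.
\end{proof}

Let $G_n(s)\coloneqq\frac{\d}{\d a}A_n(as)\big|_{a=1}$. For finite $n$ this equals $\Qb_n^s[s]$.

\begin{lem}\label{lem:gap}
Let $|s|\leq1/\tau$, $1\leq i<l\leq\infty$, $K=e^{2/\tau}$ and $\delta=1/i-1/l$. Then
$$
\frac{\delta\,v(s)}{4K^2}\leq G_l(s)-G_i(s)\leq\delta K^3v(s),\qquad\frac{\delta\,v(s)}{8K^2}\leq A_l(s)-A_i(s)\leq\frac{\delta K^3v(s)}{2},
$$
and $\frac{\d^2}{\d a^2}A_l(as)\leq Kv(s)$ for $a\in[0,1]$.
\end{lem}
\begin{proof}
For $2\leq n<\infty$ let $y_j=s(Z,\xi_j)$ and $p_j=e^{y_j}/\sum_{j'=1}^ne^{y_{j'}}$. Let $\bar y$ and $V$ be the mean and variance of the $y_j$ under the weights $p_j$. A variance is a minimum of mean squared deviations, and $1/K\leq np_j\leq K$. Comparing with uniform weights therefore gives
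\begin{equation}\label{eq:var}
\frac{n-1}{nK}\,v(s)\leq\E V\leq\frac{(n-1)K}{n}\,v(s).
\end{equation}
The second derivative of $A_l(as)$ is the expected variance of $s$ under the softmax weights of $as$. The same comparison bounds it by $Kv(s)$, including when $l=\infty$.

Deleting item $j$ lowers $\bar y$ by $p_j(y_j-\bar y)/(1-p_j)$. By exchangeability,
$$
n(G_n-G_{n-1})=\E\sum_j\frac{p_j(y_j-\bar y)}{1-p_j}=\frac12\,\E\sum_{j,j'}p_jp_{j'}(y_j-y_{j'})\Big(\frac1{1-p_j}-\frac1{1-p_{j'}}\Big).
$$
The derivative of $1/(1-p)$ with respect to $\log p$ is $p/(1-p)^2$. All the $p_j$ lie in $[1/(nK),K/(K+n-1)]$, and on this interval the derivative lies between $1/(nK)$ and $K^2n/(n-1)^2$. By the mean value theorem and \eqref{eq:var},
$$
\frac{v(s)}{4K^2\,n(n-1)}\leq\frac{(n-1)\,v(s)}{K^2n^3}\leq G_n(s)-G_{n-1}(s)\leq\frac{K^3\,v(s)}{n(n-1)}.
$$
Sum over $i<n\leq l$, using the law of large numbers and bounded convergence if $l=\infty$. This proves the bounds on $G_l-G_i$. Those on $A_l-A_i$ follow from $A_n(s)=\int_0^1G_n(as)\,\d a/a$ and $v(as)=a^2v(s)$.
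\end{proof}

\begin{proof}[Proof of proposition \ref{prop:tri}]
(i) Let $\psi(h)=\widetilde{R}_k((1-h)s_t;M_{t+1})$ for $h\in[0,1]$, and note that $(1-h)s_t\in\Sc$. By lemma \ref{lem:gap},
$$
\psi'(0)=G_m(s_t)-G_k(s_t)\leq-\frac{\delta\,v(s_t)}{4K^2},\qquad\psi''\leq Kv(s_t).
$$
Take $h=\delta/(4K^3)$. By lemma \ref{lem:prox}, minimality of $s_{t+1}$ and lemma \ref{lem:gap},
$$
F(s_{t+1})-F(s_t)\leq\psi(h)-\psi(0)\leq-\frac{\delta^2v(s_t)}{32K^5}\leq-\frac{\delta}{16K^8}F(s_t).
$$
Iterate, and use $\delta v/(8K^2)\leq F\leq\delta K^3v/2$.

(ii) Here $F=0$, so \eqref{eq:descent} gives $D(s_t,s_{t+1})=0$ for every $t$.

(iii) By \eqref{eq:descent}, $-F=A_m-A_k$ is non-decreasing along the sequence. Lemma \ref{lem:gap} then gives $v(s_t)\geq v(s_0)/(4K^5)$. Since $F$ is bounded on $\Sc$, \eqref{eq:descent} also gives $D(s_t,s_{t+1})\to0$.

Suppose $\theta_{t+1}<1$. Then $(1+h)s_{t+1}\in\Sc$ for small $h>0$, so minimality implies $G_k(s_{t+1})\geq\Qb_m^{s_t}[s_{t+1}]$. By lemma \ref{lem:gap} and the inequalities of Pinsker and Jensen,
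$$
\frac{\delta\,v(s_0)}{16K^7}\leq G_m(s_{t+1})-G_k(s_{t+1})\leq\Qb_m^{s_{t+1}}[s_{t+1}]-\Qb_m^{s_t}[s_{t+1}]\leq\frac1\tau\sqrt{2D(s_t,s_{t+1})}.
$$
This can hold for only finitely many $t$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:impossible}]
Put $p=1/N$. Under $\phi_{\theta'}$, two members of a tuple have inner product $1$ if they coincide and $1-\theta'$ otherwise. So the loss depends only on $\theta'$ and on the pattern of coincidences.

Condition on the anchor and the positive sample, and let $j\in\{1,2\}$ be the number of classes they occupy. A given pattern in which the negative samples occupy $i$ further classes has probability
$$
N^{-k}\prod_{l=0}^{i-1}(N-j-l)=p^{k-i}\prod_{l=0}^{i-1}\big(1-(j+l)p\big).
$$
This formula is valid for all $N\geq2$, and is a polynomial in $p$ of degree at most $k$. Hence for every $M$,
\begin{equation}\label{eq:poly}
R_\ell(\phi_{\theta'};M)=\mathbb{P}(Z^+=Z)\,P_1(\theta',p)+\mathbb{P}(Z^+\neq Z)\,P_2(\theta',p),
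\end{equation}
where $P_1,P_2$ are polynomials in $p$ of degree at most $k$. Their coefficients are differentiable in $\theta'$ and do not depend on $N$ or $M$.

Fix $\theta\in(0,1)$ and put $r=e^{\theta/\tau}>1$. For $M=\Qb_m^s$ with $s=s^{\phi_\theta}$,
$$
\mathbb{P}(Z^+=Z)=g(p)\coloneqq\sum_{i=0}^m\binom mi p^i(1-p)^{m-i}f(i/m),\qquad f(x)\coloneqq\frac{rx}{1+(r-1)x}.
$$
The coefficient of $p^m$ in $g$ is the $m$th forward difference of $f$ at $0$ with step $1/m$. It equals $m^{-m}f^{(m)}(x)$ for some $x\in(0,1)$. This is non-zero because $r>1$, so $g$ has degree exactly $m$.

Let $\dot P_j$ be the derivative of $P_j$ in $\theta'$ at $\theta$. The polynomial $g\dot P_1+(1-g)\dot P_2$ has degree at most $m+k\leq2m-1$. By hypothesis it vanishes at the $2m$ points $p=1/2,\ldots,1/(2m+1)$, so it is identically zero. That is,
$$
\dot P_2=g\,(\dot P_2-\dot P_1).
$$
The left side has degree less than $m$, while the right side is either zero or of degree at least $m$. Hence $\dot P_1=\dot P_2=0$. This holds for every $\theta\in(0,1)$, so $P_1$ and $P_2$ do not depend on $\theta'\in[0,1]$. The claim follows from \eqref{eq:poly}.
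\end{proof}

\end{document}
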